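# Prophet inequalities for the online knapsack problem with incremental capacity and unlimited weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a knapsack whose capacity is supplied over $T$ time periods while requests arrive online and have to be accepted or rejected for good. Weights and values are unrestricted. The request sets of different periods are independent and have known, finitely supported distributions. The online algorithm may use $1+\varepsilon$ times the capacity of the offline optimum, where $0\le\varepsilon\le1$. We determine the best competitive ratio up to absolute constant factors in three models of supply. For constant increments and $\varepsilon=0$, it is $\Theta(\log\log T/\log\log\log T)$, and we find its order for every known supply sequence and every $\varepsilon$. For independent random increments with known distributions, it is exactly $T$ if $\varepsilon=0$ and $\Theta(\min\{T,1/\varepsilon\})$ otherwise. For an arbitrary supply that does not anticipate future requests, it is $\Theta(\min\{T,\varepsilon^{-1}\ln(2/\varepsilon)\})$, whether or not its law is known. The main tool is a maximal inequality for supermartingales driven by independent increments. In contrast, if accepted requests may be removed for free, a randomized algorithm is $11$-competitive against an oblivious adversary without extra capacity.

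**Keywords** Online optimization · Prophet inequalities · Knapsack problems · Replenishment · Resource augmentation

## 1 Introduction

This paper deals with the allocation of a resource that becomes available gradually. In each of $T$ time periods, some capacity is added to a knapsack and a set of requests appears, each with a weight and a value. Unused capacity carries over, but a request that is not accepted immediately is lost. Thielen et al. (2016) introduced this *online knapsack problem with incremental capacity* (OKIC) to model the sale of a renewable resource such as timber.

If decisions are final and requests are adversarial, the competitive ratio grows linearly in $T$, even for unit weights and constant increments. Thielen et al. therefore asked for settings with a ratio independent of $T$. Among the directions they proposed are stochastic requests, resource augmentation, and increments that vary over time.

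A producer usually does have a forecast of demand. However, the supply may be uncertain, and one order may ask for almost everything produced so far. For a knapsack of fixed capacity, knowing the request distributions gives a constant ratio whatever the weights. We ask how much of this guarantee survives when the capacity arrives over time, and how the answer depends on what is known about the supply.

We compare the value ALG of an online algorithm with the value OPT of an optimal solution chosen in hindsight.

**Definition 1** (*Competitiveness*) An online algorithm is *$c$-competitive* on an instance if $\mathbb E[\mathrm{OPT}]\le c\cdot\mathbb E[\mathrm{ALG}]$. The expectations are taken over the requests, the supply and the random choices of the algorithm.

A bound of this kind is called a *prophet inequality*.

### 1.1 Previous work

For constant increments $k$ and adversarial requests, Thielen et al. (2016) showed that the best randomized ratio is $(T+1)/2$ for unit weights and $\Theta(T)$ for weights at most $k$. For weights at most $k$ and removable items, they gave a deterministic $3$-competitive algorithm. With a fixed capacity, arbitrary weights and removable items, no deterministic algorithm is competitive (Iwama and Zhang 2003), but a randomized one is $2$-competitive (Han et al. 2015).

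Stochastic online knapsack problems with fixed capacity go back to Marchetti-Spaccamela and Vercellis (1995) and Papastavrou et al. (1996). For the choice of one item, the classical prophet inequality gives ratio $2$ (Krengel and Sucheston 1978). For a fixed knapsack and arbitrary weights, Dütting et al. (2020) obtained ratio $5$ and Jiang et al. (2022) obtained $3+e^{-2}$. With a known supply and one unit weight request per period, the feasible sets of OKIC form a matroid, so ratio $2$ follows from Kleinberg and Weinberg (2012).

Random supply has been studied for matching problems by Truong and Wang (2019) and for stationary markets by Patel and Wajc (2024). Kang et al. (2025) showed that replenishment causes asymptotically no loss if the initial inventory is large compared with single requests and single replenishments. For stochastic arrivals and large replenishments, they proved a lower bound of $5/4$ on the ratio. Chen et al. (2026) obtained regret bounds without initial inventory for bounded, identically distributed orders and replenishments. None of these results gives a guarantee for nonstationary, indivisible requests of unlimited weight under a growing capacity.

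We also use work on the online allocation of intervals of length at most $L$ to independent random buyers. The best ratio for that problem is $\Theta(\log L/\log\log L)$. The lower bound is due to Im and Wang (2011) and the upper bound to Chawla et al. (2019).

### 1.2 Our contribution

We consider independent request sets with known, finitely supported distributions, unlimited weights and final decisions. The online algorithm receives $1+\varepsilon$ times the supply of the offline optimum, where $0\le\varepsilon\le1$. Table 1 gives the best competitive ratio in three supply models, which are defined in Sect. 2. We write $\lambda(x)=\ln x/\ln\ln x$ for $x\ge16$ and $\lambda(x)=\lambda(16)$ for smaller $x$.

**Table 1** Best competitive ratios. All hidden constants are absolute. The depth $n$ of a supply sequence depends on $\varepsilon$ and is defined in (1).

| Supply | $\varepsilon=0$ | $0<\varepsilon\le1$ | Theorems |
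|---|---|---|---|
| Constant increments | $\Theta(\lambda(\log T))$ | $\Theta(\lambda(\log\min\{T,1/\varepsilon\}))$ | 1, 7 |
| Any known sequence | $\Theta(\lambda(n))$ | $\Theta(\lambda(n))$ | 1, 7 |
| Independent, known law | $T$ | $\Theta(\min\{T,1/\varepsilon\})$ | 2, 9 |
| Arbitrary, nonanticipating | $T$ | $\Theta(\min\{T,\varepsilon^{-1}\ln(2/\varepsilon)\})$ | 3, 5 |

Thus, the constant ratio for a fixed knapsack does not extend even to constant increments, although the loss grows very slowly. This slow growth depends on the supply being certain. If each increment is $k$ or $k+1$ with equal probability, the ratio is at least $(T+1)/2$, however large $k$ is.

Any fixed $\varepsilon>0$ removes the dependence on $T$ in all three models. Our main result is the bound $O(1/\varepsilon)$ for independent increments. It needs no initial inventory, no stationarity and no bound on weights, values or increments. For an arbitrary supply, the worst ratio over all horizons is $(2+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ as $\varepsilon\to0$, and it is attained without any information about the supply. We do not restrict running times and have not optimized the other constants.

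For known supply, our contribution is the reduction to and from interval allocation; the rate $\lambda$ itself comes from the work cited above. The lower bounds for random supply embed the example of Hill and Kertz (1983) for dependent rewards. The main new technique is the maximal inequality of Theorem 8.

Section 2 defines the models and Sect. 3 proves the lower bounds. Section 4 gives algorithms for arbitrary and known supply, and Sect. 5 treats independent supply. In Sect. 6, we show that free removal allows a constant ratio with no stochastic assumptions. Section 7 lists open questions.

## 2 Problem definition

In period $t\in\{1,\dots,T\}$, an increment $k_t\in\mathbb N_0$ and a finite set $R_t$ of requests are revealed. A request $r$ has a value $v_r\ge0$ and a weight $w_r\in\mathbb N^+$. For a set $B$ of requests, $v(B)$ and $w(B)$ denote its total value and weight. Let $K_t=k_1+\dots+k_t$ and $K_0=0$.

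After seeing $k_t$ and $R_t$, the online algorithm accepts a subset of $R_t$. For every $t$, the weight it accepts in periods $1,\dots,t$ must be at most $(1+\varepsilon)K_t$. The offline optimum obeys the same constraints with $\varepsilon=0$.

Until Sect. 6, decisions are final and the input has finite support. The distributions of $R_1,\dots,R_T$ are known, and each $R_t$ is independent of the history $(k_1,R_1,\dots,k_{t-1},R_{t-1})$. We distinguish three models.

- *Known supply.* The sequence $K=(K_1,\dots,K_T)$ is deterministic and known. We assume $K_1\ge1$.
- *Independent supply.* The pairs $(k_t,R_t)$ are independent and their distributions are known.
- *Arbitrary supply.* No further assumption is made. In particular, $k_t$ may depend on all earlier increments and on $R_1,\dots,R_t$.

Let $c_{\rm kn}(K,\varepsilon)$, $c_{\rm ind}(T,\varepsilon)$ and $c_{\rm arb}(T,\varepsilon)$ be the infimum of all $c$ such that every instance of the respective model admits a $c$-competitive algorithm. Instances with a single request show that all three are at least $1$.

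The *scale* of period $t$ is $z(t)=\lfloor\log_2K_t\rfloor$, with $z(t)=-\infty$ if $K_t=0$. The *depth* of a known supply sequence is

$$n=\max_t\ \bigl|\{z(s): s\le t,\ K_s\ge\varepsilon K_t\}\bigr|. \tag{1}$$

For constant increments, no scale is skipped, so $n=\log_2\min\{T,1/\varepsilon\}+O(1)$, where $1/0=\infty$.

A request $r\in R_t$ is *small* if $w_r\le\frac23K_t$ and *large* if $\frac23K_t<w_r\le K_t$. For every realization, we fix an optimal solution. We write $\mathrm{OPT}=\mathrm{OPT}_S+\mathrm{OPT}_L$ for the values of its small and its large requests.

**Lemma 1** *The optimal solution contains at most one large request per period. If it contains large requests of periods $s<t$, then $K_s<K_t/2$.*

*Proof* Let $r\in R_s$ and $r'\in R_t$ be distinct large requests of the solution with $s\le t$. Then $\frac23K_s<w_r\le K_t-w_{r'}<\frac13K_t$. Hence $K_s<K_t/2$, which also excludes $s=t$. □

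## 3 Lower bounds

All bounds in this section hold for randomized algorithms that know the law of the whole input.

### 3.1 A lower bound for known supply

We encode intervals as weights and then use a tree of intervals in the spirit of Im and Wang (2011). Here the intervals have to arrive in the order of their right endpoints, so we give the full argument.

**Theorem 1** *For every known supply sequence of depth $n$, we have $c_{\rm kn}(K,\varepsilon)=\Omega(\lambda(n))$.*

*Proof* We may assume $n\ge64$. Let $z_1<\dots<z_n$ be the elements of a set attaining (1), and let $m=\lfloor n/4\rfloor$. Among the periods that define this set, choose $t_i$ with $z(t_i)=z_{4i}$ for $i=1,\dots,m$. The capacities $C_i=K_{t_i}$ satisfy

$$C_{i+1}>8C_i\qquad\text{and}\qquad C_1\ge2^{z_1+3}>4\varepsilon C_m .$$

For $1\le a\le b\le m$, represent the interval $[a,b]$ by a request of period $t_b$ with weight $C_b-\lfloor C_a/4\rfloor$.

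Requests with pairwise disjoint intervals are feasible offline. Indeed, by induction, those that precede $[a,b]$ have total weight at most $C_{a-1}\le\lfloor C_a/4\rfloor$, where $C_0=0$. On the other hand, suppose that $[a',b']$ and $[a,b]$ intersect and $b'\le b$. Then $a\le b'$, so the two weights add up to at least

$$C_b-\tfrac14C_a+\tfrac34C_{b'}\ge C_b+\tfrac12C_1>(1+\varepsilon)C_b .$$

Hence the online algorithm cannot accept both.

Let $H\ge2$ be the largest integer with $H^{2H}\le m$, so that $H=\Omega(\lambda(n))$. Put $\Delta=H^2$ and take the complete $\Delta$-ary tree with node heights $0,\dots,H-1$. It has at most $m$ nodes, which we number in postorder. The numbers in the subtree of a node form an interval that ends with the number of the node. Two such intervals intersect exactly if one node is an ancestor of the other.

For each node, the corresponding request appears independently with probability $1/H$. Its value is $\Delta^h$ if the node has height $h$. There are no other requests.

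The offline player can take all appearing nodes that have no appearing proper ancestor. Their value is the number of leaves they cover, so

$$\mathbb E[\mathrm{OPT}]\ge\bigl(1-(1-1/H)^H\bigr)\Delta^{H-1}\ge(1-1/e)\Delta^{H-1}.$$

Let $\alpha_h\Delta^h$ be the best expected value of an online rule that selects pairwise unrelated nodes in a tree of height $h$. Clearly $\alpha_0=1/H$. Take a best rule for height $h\ge1$. Let $q_i$ be the probability that it accepts nothing in the subtrees of the first $i$ children of the root, with $q_0=1$.

Consider the $i$-th subtree. With probability $1-q_{i-1}\le1-q_\Delta$, something has been accepted earlier. Given this event, the subtree yields at most $\alpha_{h-1}\Delta^{h-1}$ in expectation, by independence. With probability $q_{i-1}-q_i$, the first acceptance occurs in this subtree, which then yields at most $\Delta^{h-1}$. Otherwise it yields nothing. The root is accepted with probability at most $q_\Delta/H$. Summing up gives

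$$\alpha_h\le(1-q_\Delta)\Bigl(\alpha_{h-1}+\frac1\Delta\Bigr)+\frac{q_\Delta}H\le\max\Bigl\{\alpha_{h-1}+\frac1\Delta,\ \frac1H\Bigr\}.$$

Therefore $\alpha_{H-1}\le1/H+H/\Delta=2/H$, and the ratio is at least $(1-1/e)H/2$. □

### 3.2 Lower bounds for random supply

A random supply creates dependence between requests, because it decides which of them fit. This allows us to reproduce the example of Hill and Kertz (1983).

**Lemma 2** *Let $0<p<1$, and let $A_0\supseteq A_1\supseteq\dots\supseteq A_N$ be events, where $A_0$ is certain and $A_t$ is determined by the first $t$ periods. Suppose that the following conditions hold.*

1. *Given any history of $t-1$ periods in which $A_{t-1}$ occurs, $A_t$ has probability $p$.*
2. *Each period $t\le N$ contains at most one request, of value $p^{-t}$, and later periods contain none. On $A_t$, this request is present and has weight at most $K_t$. Otherwise, it is absent or has weight greater than $(1+\varepsilon)K_t$.*
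3. *The online algorithm cannot accept two requests.*

*Then no online algorithm has a ratio below $(N-1)(1-p)+1$.*

*Proof* The process $M_t=p^{-t}\mathbf 1_{A_t}$ is a martingale with mean $1$. Let $\tau$ be the period in which the algorithm accepts a request, with $\tau=N$ if it accepts none. Then $\mathbb E[\mathrm{ALG}]\le\mathbb E[M_\tau]=1$. The offline player takes the request of the last period $t$ for which $A_t$ occurs. Each $t<N$ contributes $1-p$ to the expected value, and $t=N$ contributes $1$. □

**Theorem 2** *If $1\le N\le T$ and $\varepsilon N<1$, then $c_{\rm ind}(T,\varepsilon)\ge N$. In particular, $c_{\rm ind}(T,\varepsilon)\ge\frac12\min\{T,1/\varepsilon\}$.*

*Proof* Let each $k_t$ be $1$ with probability $p$ and $0$ otherwise. In period $t\le N$, offer a request of weight $t$ and value $p^{-t}$, and let $A_t=\{K_t=t\}$. Outside $A_t$, we have $(1+\varepsilon)K_t\le(1+\varepsilon)(t-1)<t$. Two requests of periods $s<t$ have total weight at least $t+1>(1+\varepsilon)t$. Now apply Lemma 2 and let $p\to0$. The last claim follows from $\max\{1,\lceil x\rceil-1\}\ge x/2$. □

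The noise in the supply can be very small. Let $\varepsilon=0$, let each $k_t$ be $k$ or $k+1$ with probability $1/2$, and offer weight $(k+1)t$ and value $2^t$ in period $t$. Lemma 2 then gives the lower bound $(T+1)/2$.

**Theorem 3** *Let $0<\varepsilon<1$ and $m=\lceil\ln(1/\varepsilon)/\ln(1+\varepsilon)\rceil$. Then $c_{\rm arb}(T,\varepsilon)\ge\min\{T,2m\}$.*

*Proof* Since $(1+\varepsilon)^{m-1}<1/\varepsilon$, there is a rational $\beta>1+\varepsilon$ with $\beta^{m-1}<1/\varepsilon$. Scaling its powers gives positive integers $w_1,\dots,w_m$ with

$$w_{i+1}>(1+\varepsilon)w_i\qquad\text{and}\qquad w_1>\varepsilon w_m .$$

For $i=1,\dots,m$, we use two periods.

- In period $2i-1$, a request of weight $w_i$ is offered. If $A_{2i-2}$ has occurred, the total supply rises to $w_i$ with probability $p$. In all other cases it does not change. Let $A_{2i-1}$ be the event that it rises.
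- In period $2i$, the supply does not change, and a request of weight $w_i$ appears independently with probability $p$. Let $A_{2i}$ be the event that $A_{2i-1}$ occurs and this request appears.

The request of period $t$ has value $p^{-t}$, and the construction ends after $N=\min\{T,2m\}$ periods.

Outside $A_{2i-1}$, the total supply in these two periods is at most $w_{i-1}$, where $w_0=0$. So weight $w_i$ does not fit. If two requests were accepted and the later one had weight $w_i$, their total weight would be at least $w_1+w_i>(1+\varepsilon)w_i$, while the total supply is at most $w_i$. Apply Lemma 2 and let $p\to0$. □

Deleting the even periods, and letting each rise of the supply depend only on the previous one, gives the lower bound $\min\{T,m\}$ with deterministic requests. By averaging, this bound also applies to deterministic supply sequences about which the algorithm is told nothing. Hence the bound $O(1/\varepsilon)$ of Sect. 5 requires knowledge of the supply distributions.

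## 4 Competitive algorithms

We start with a bound that holds in all three models.

**Observation 1** Choose a period $t$ uniformly at random and accept only a most valuable subset of $R_t$ of weight at most $K_t$. This algorithm is $T$-competitive. By Theorem 2, we therefore have $c_{\rm ind}(T,\varepsilon)=c_{\rm arb}(T,\varepsilon)=T$ whenever $\varepsilon<1/T$.

From now on, small and large requests are handled separately. Suppose that $\mathbb E[\mathrm{OPT}_S]\le c_S\,\mathbb E[\mathrm{ALG}_S]$ and $\mathbb E[\mathrm{OPT}_L]\le c_L\,\mathbb E[\mathrm{ALG}_L]$. Running $\mathrm{ALG}_S$ with probability $c_S/(c_S+c_L)$, and $\mathrm{ALG}_L$ otherwise, is then $(c_S+c_L)$-competitive.

### 4.1 A pricing algorithm

The next algorithm divides the capacity into bins of geometrically growing size. Its prices are linear estimates of future gains, as in Alaei et al. (2012) and Rusmevichientong et al. (2020). Each bin is credited only with what it adds to the bins before it, an idea related to Awerbuch et al. (1996). As a result, the prices do not depend on the supply.

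Fix $\beta>1$ and $D\in\mathbb N^+$. Bin $i\in\mathbb N_0$ is *open* in period $t$ if $K_t\ge\beta^i$. Period $t$ has *level* $i$ if $\beta^i\le K_t<\beta^{i+1}$. For each bin $i$, some sets $B$ of requests are declared *admissible* and are given a *usage* $u_i(B)\ge0$. The empty set is admissible and has usage $0$.

Only the bins in one residue class modulo $D$ are used. For these bins, define surpluses, credits and prices by backward induction on $t$:

$$\begin{aligned}
s_i(t,R)&=\max\{v(B)-p_i(t)u_i(B): B\subseteq R\text{ admissible for }i\},\\
c_i(t,R)&=\Bigl(s_i(t,R)-\max_{j<i}s_j(t,R)\Bigr)^+,\\
p_i(t)&=\sum_{t'>t}\mathbb E[c_i(t',R_{t'})].
\end{aligned}$$

Here $j$ ranges over the used bins. Throughout the paper, an empty maximum is $0$.

**Algorithm 1:** Pricing algorithm.

1. Choose the residue class uniformly at random.
2. In period $t$, consider the open bins of this class whose total usage so far is less than $1$. If there are any, choose one that maximizes $s_i(t,R_t)$.
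3. Accept a set $B$ that attains this surplus, and add $u_i(B)$ to the usage of the bin.

Feasibility will be checked separately for each choice of the parameters.

**Lemma 3** *Let sets $B_t\subseteq R_t$ be chosen in hindsight, with $B_t=\emptyset$ if $K_t=0$. Suppose that, for every $i$, the sets of the periods of level $i$ are admissible for bin $i$ and have total usage at most $\gamma$. Then, for arbitrary supply,*

$$\mathbb E\Bigl[\sum_tv(B_t)\Bigr]\le(1+\gamma)D\cdot\mathbb E[\mathrm{ALG}].$$

*Proof* Fix a residue class. Let $\tau_i$ be the period in which bin $i$ opens. Sums over $i$ range over the bins of the class that open at some time. Put

$$G=\sum_i\bigl(c_i(\tau_i,R_{\tau_i})+p_i(\tau_i)\bigr).$$

We first show that the algorithm obtains at least $\mathbb E[G]$ in expectation. For every finite set $X$ of used bins, telescoping gives

$$\sum_{i\in X}c_i(t,R)\le\sum_{i\in X}\Bigl(s_i(t,R)-\max_{j\in X,\,j<i}s_j(t,R)\Bigr)^+=\max_{i\in X}s_i(t,R). \tag{2}$$

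Let $y_i(t)$ be the positive part of $1$ minus the usage of bin $i$ after period $t$. The value accepted in period $t$ equals $s_i(t,R_t)+p_i(t)u_i(B)$ for the chosen bin $i$. By (2), it is at least

$$\sum_{i:\,\tau_i\le t}\Bigl(y_i(t-1)\,c_i(t,R_t)+p_i(t)\bigl(y_i(t-1)-y_i(t)\bigr)\Bigr).$$

The variable $\mathbf 1\{\tau_i<t\}\,y_i(t-1)$ is independent of $R_t$. In expectation, we may thus replace $c_i(t,R_t)$ by its mean $p_i(t-1)-p_i(t)$ in the terms with $t>\tau_i$. These terms become $y_i(t-1)p_i(t-1)-y_i(t)p_i(t)$, and their sum over $t$ is $y_i(\tau_i)p_i(\tau_i)$. The term with $t=\tau_i$ is $c_i(\tau_i,R_{\tau_i})+p_i(\tau_i)(1-y_i(\tau_i))$. Adding the two and summing over $i$ gives $G$.

Now let $t$ be a period whose level $i$ lies in the class. All bins $j\le i$ are open, and the credits of the used ones add up to at least $s_i(t,R_t)$. Since prices do not increase over time,

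$$v(B_t)\le s_i(t,R_t)+p_i(t)u_i(B_t)\le\sum_{j:\,\tau_j\le t}c_j(t,R_t)+p_i(\tau_i)u_i(B_t).$$

By the same independence as above, the first terms on the right, summed over all $t$, have expectation $\mathbb E[G]$. The second terms add up to at most $\gamma G$. So the sets belonging to this class have expected value at most $(1+\gamma)\mathbb E[G]$. Summing over the $D$ classes proves the lemma. □

**Theorem 4** *For arbitrary supply, there is an online algorithm with $\mathbb E[\mathrm{OPT}_S]\le360\cdot\mathbb E[\mathrm{ALG}]$. It uses no extra capacity and no information about the future supply.*

*Proof* Take $\beta=9/8$ and $D=18$. A set $B$ is admissible for bin $i$ if $w(B)\le\frac34\beta^i$, and its usage is $8w(B)/\beta^i$. Bin $i$ then receives weight less than $(\frac18+\frac34)\beta^i$. Since $\beta^{18}>8$, the weight accepted up to period $t$ is at most $\frac78K_t(1+\frac18+\frac1{64}+\cdots)=K_t$.

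The small requests of the optimal solution in period $t$ can be split into two sets of weight at most $\frac23K_t$ each. To see this, move them into the first set in order of nonincreasing weight until it has weight at least $K_t/3$ or none are left. Let $B_t$ be the more valuable of the two sets.

If $t$ has level $i$, then $w(B_t)\le\frac23\beta^{i+1}=\frac34\beta^i$. The sets of level $i$ have total weight less than $\beta^{i+1}$ and hence total usage less than $9$. Lemma 3 gives the factor $2\cdot10\cdot18=360$. □

In particular, the ratio is constant for the limited weights of Thielen et al., where all increments equal $k$ and all weights are at most $k$. Large requests then occur only in period $1$, and accepting the best of them yields at least $\mathrm{OPT}_L$.

### 4.2 An algorithm for arbitrary supply

**Theorem 5** *For $0<\varepsilon\le1$ and arbitrary supply, there is an $O(\varepsilon^{-1}\ln(2/\varepsilon))$-competitive algorithm that uses no information about the future supply. Its ratio is at most $(2+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ as $\varepsilon\to0$.*

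*Proof* For the large requests, use Algorithm 1 with

$$\eta=\frac{\varepsilon}{2+\ln(1/\varepsilon)},\qquad\beta=\frac{1+\varepsilon}{1+\eta},\qquad D=\Bigl\lceil\frac{\ln(1+1/\eta)}{\ln\beta}\Bigr\rceil .$$

A set is admissible for bin $i$ if its weight is at most $\beta^{i+1}$, and every nonempty set has usage $1$. Each bin receives at most one nonempty set. The weight accepted up to period $t$ is therefore at most

$$\frac{\beta K_t}{1-\beta^{-D}}\le\beta(1+\eta)K_t=(1+\varepsilon)K_t .$$

Let $B_t$ consist of the large request of the optimal solution in period $t$, if there is one. Since $\beta\le2$, Lemma 1 shows that each level contains at most one such request. Lemma 3 applies with $\gamma=1$. Together with Theorem 4, this gives the ratio $360+2D$.

Finally, $\beta-1\ge\varepsilon/3$ and $\ln(1+1/\eta)=O(\ln(2/\varepsilon))$. As $\varepsilon\to0$, we have $\ln\beta\sim\varepsilon$ and $\ln(1+1/\eta)\sim\ln\varepsilon^{-1}$. □

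By Theorem 3, the leading constant $2$ is best possible.

### 4.3 An algorithm for known supply

We use the following result.

**Theorem 6** (Chawla et al. 2019, Theorem 1.1) *Consider finitely many totally ordered items, with one copy of each, and buyers who arrive one by one. Each buyer assigns values to intervals of at most $L$ items and values a set of items by the best interval it contains. The valuations are independent and have known, finitely supported distributions. Then there is an online allocation whose expected total value is at least the expected offline optimum divided by $O(\lambda(L))$.*

Our items are the scales in $P=\{z(1),\dots,z(T)\}$. For a large request $r\in R_t$, let $x_r=(1+\varepsilon)K_t-w_r$ be the room it leaves for earlier requests, and define the interval

$$I_r=\{z\in P: z\le z(t),\ 2^{z+2}>x_r\}.$$

Since $x_r<2K_t$, this interval contains $z(t)$.

**Algorithm 2:** Interval algorithm.

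1. Regard period $t$ as a buyer whose value for $S\subseteq P$ is the largest value of a large request $r\in R_t$ with $I_r\subseteq S$.
2. Allocate the items as in Theorem 6. If buyer $t$ obtains a positive value, accept a request that attains it.

**Theorem 7** *For every known supply sequence of depth $n$, we have $c_{\rm kn}(K,\varepsilon)=O(\lambda(n))$.*

*Proof* We first check that Algorithm 2 is feasible. The accepted requests have disjoint intervals and hence distinct scales. If $r\in R_t$ is accepted, the scale $z$ of every earlier accepted request lies below $I_r$, so $2^{z+2}\le x_r$. Such a request has weight less than $2^{z+1}$. These weights add up to at most $x_r$, so $r$ fits.

Next, $x_r\ge\varepsilon K_t$. By (1), at most $n$ elements $z\in I_r$ satisfy $2^z\ge\varepsilon K_t$. All others satisfy $\varepsilon K_t/4<2^z<\varepsilon K_t$. Hence $|I_r|\le n+2$.

Finally, let $r_1,r_2,\dots$ be the large requests of the optimal solution, with periods $t_1<t_2<\cdots$. By Lemma 1, their scales increase strictly. For $j\ge5$,

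$$x_{r_j}\ge w_{r_{j-1}}>2^{z(t_{j-1})-1}\ge2^{z(t_{j-4})+2}.$$

So $I_{r_j}$ lies strictly above $I_{r_{j-4}}$. Taking every fourth request, with the best of the four offsets, gives disjoint intervals of total value at least $\mathrm{OPT}_L/4$. The claim follows from Theorems 4 and 6. □

## 5 Independent supply

In this section, we remove the logarithmic factor of Theorem 5 for independent supply. The obstacle is that the value of waiting changes as the supply is revealed. It forms a nonnegative supermartingale, and the offline player can act when it peaks. As Lemma 2 shows, the expected peak of such a process can exceed its initial value by a factor of order $T$.

We show that a little extra capacity makes up for this. Each doubling of the supermartingale has conditional probability at most $1/2$. The online player can act as if a small random fraction of these doublings had occurred for certain, and cover the missing supply with the extra capacity. The resulting gain is exponential in the number of doublings.

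### 5.1 A maximal inequality

Let $k_1,\dots,k_T$ be independent, nonnegative and finitely supported. Let $Y_t=Y_t(k_1,\dots,k_t)$, $0\le t\le T$, be a nonnegative supermartingale with respect to these variables.

A *$\delta$-simulation* is a randomized procedure that reads $k_1,k_2,\dots$ in order. After reading $k_t$, it outputs a number $\tilde k_t$ in the support of $k_t$. It may halt after a period $\tau$ only if

$$\tilde K_\tau:=\tilde k_1+\dots+\tilde k_\tau\le(1+\delta)K_\tau .$$

Its payoff is then $Y_\tau(\tilde k_1,\dots,\tilde k_\tau)$. If it never halts, its payoff is $0$.

**Theorem 8** *Let $0<\delta\le1/2$, and suppose that every $\delta$-simulation has expected payoff at most $W$. Then, for every set $Z$ of $\nu$ integers,*

$$\mathbb E\Bigl[\sum_{z\in Z}\ \max_{t:\,z(t)=z}Y_t\Bigr]\le\Bigl(2\nu+\frac{24}{\delta}\Bigl(1-\frac\delta6\Bigr)^{-\nu}\Bigr)W .$$

*Proof* We cut the supply sequence into epochs, construct a simulation, and estimate its payoff.

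*Step 1: Epochs.* Call $t\ge1$ an *entry* if $z(t)\in Z$ and $z(t)\ne z(t-1)$. Since $K_t$ is nondecreasing, there is at most one entry for each $z\in Z$.

Define *checkpoints* as follows. Time $0$ is a checkpoint. After a checkpoint $\sigma$, the next one is the first $t>\sigma$ that is an entry or satisfies $Y_t>2Y_\sigma$, if such a $t\le T$ exists. It is called a *surprise* if $Y_t>2Y_\sigma$. The periods $\sigma+1,\dots,t$ form an *epoch*. At most $\nu$ epochs end in a checkpoint that is not a surprise.

Given the increments up to a checkpoint $\sigma$, let $\pi$ be the probability that the next checkpoint exists and is a surprise. Optional stopping gives $2Y_\sigma\pi\le Y_\sigma$. If $Y_\sigma=0$, the process stays at $0$ and $\pi=0$. In both cases,

$$\pi\le1/2. \tag{3}$$

Let $\rho_m$ be the $m$-th surprise, and let $a_m=\mathbb E[Y_{\rho_m}]$, where the value is $0$ if $\rho_m$ does not exist. Suppose that $z(t)\in Z$, and let $\sigma$ be the last checkpoint with $\sigma\le t$. Then $Y_t\le2Y_\sigma$. Moreover, $z(\sigma)=z(t)$, because every entry is a checkpoint. Different scales thus give different checkpoints, each of which is an entry or a surprise.

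Copying the input and halting at the entry of a given scale is a $\delta$-simulation. The expected value of $Y$ at that entry is therefore at most $W$. Hence

$$\mathbb E\Bigl[\sum_{z\in Z}\ \max_{t:\,z(t)=z}Y_t\Bigr]\le2\nu W+2\sum_{m\ge1}a_m. \tag{4}$$

*Step 2: A simulation.* Fix $m\ge1$ and let $q=\delta/6$. Checkpoints now refer to the output sequence. At each checkpoint before the $m$-th surprise, the procedure tosses a coin that shows heads with probability $q$.

- On tails, it copies the input until the next checkpoint.
- On heads, it draws the whole next epoch at random. It uses the law of the continuation of its output, conditioned on the next checkpoint being a surprise. It outputs the drawn increments in the following periods and ignores the input of these periods. If $\pi=0$, it gives up.

At the $m$-th surprise $\tau$, the procedure halts if the drawn increments add up to at most $\frac23\delta\tilde K_\tau$. Otherwise it gives up, which means that it never halts. If it halts, the copied increments show that

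$$K_\tau\ge\bigl(1-\tfrac23\delta\bigr)\tilde K_\tau\ge\tilde K_\tau/(1+\delta),$$

where we used $\delta\le1/2$. So the procedure is a $\delta$-simulation.

*Step 3: Its payoff.* Fix a sequence $h=(h_1,\dots,h_t)$ whose $m$-th surprise is at time $t$ and which has probability $P(h)>0$ under the law of the input. Let $S$ be the set of its $m$ epochs that end in a surprise. Let $\ell\le\nu$ be the number of its other epochs. For $e\in S$, let $\pi_e>0$ be the value of $\pi$ at the start of $e$.

For $I\subseteq S$, consider the event that the procedure outputs $h$ and draws exactly the epochs in $I$. The increments are independent, so a copied epoch has its original law regardless of what was drawn or ignored before. The event therefore has probability

$$P(h)(1-q)^{m+\ell-|I|}\prod_{e\in I}\frac q{\pi_e}\ \overset{(3)}{\ge}\ P(h)(1-q)^\nu(1-q)^{m-|I|}(2q)^{|I|}=P(h)(1-q)^\nu(1+q)^m\mu(I).$$

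Here $\mu$ is the law of a random subset of $S$ that contains each epoch independently with probability $2q/(1+q)\le\delta/3$.

Under $\mu$, the increments in the epochs of $I$ have expected sum at most $\frac\delta3(h_1+\dots+h_t)$. By Markov's inequality, the sets $I$ for which the procedure halts have $\mu$-measure at least $1/2$. Multiplying by $Y_t(h)$ and summing over these $I$ and over all $h$ gives

$$W\ge\tfrac12(1-q)^\nu(1+q)^ma_m .$$

Since $\sum_{m\ge1}(1+q)^{-m}=1/q$, we obtain $\sum_ma_m\le\frac{12}\delta(1-q)^{-\nu}W$. Inserting this into (4) proves the theorem. □

### 5.2 A block algorithm

Let $\delta=\varepsilon/3$ and $\Lambda=6/\varepsilon$. For $j\in\mathbb N_0$, *block* $j$ consists of the requests with weight in $[\Lambda^j,\Lambda^{j+1})$. A *rule* for block $j$ is an online procedure that accepts at most one request of this block. In period $t$, it may only accept a request of weight at most $(1+\delta)K_t$. Let $W_j$ be the largest expected value of such a rule. A best rule is found by backward induction.

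**Algorithm 3:** Block algorithm.

1. Choose either the even or the odd blocks, each with probability $1/2$.
2. Run a best rule for every chosen block, and accept whatever these rules accept.

The simulations of Sect. 5.1 appear only in the analysis.

**Theorem 9** *For $0<\varepsilon\le1$ and every $T$, we have $c_{\rm ind}(T,\varepsilon)\le360+242/\varepsilon$.*

*Proof* We first check feasibility. Let $w$ be the largest weight accepted up to period $t$, and let $j$ be its block. Then $w\le(1+\delta)K_t$. The other accepted weights add up to at most $\Lambda^{j-1}+\Lambda^{j-3}+\cdots\le2\Lambda^{j-1}\le\delta w$. The total is at most $(1+\delta)^2K_t\le(1+\varepsilon)K_t$.

Algorithm 3 obtains $\frac12\sum_jW_j$ in expectation. Let $\mathrm{OPT}_j$ be the value of the large requests of the optimal solution in block $j$. By Theorem 4, it suffices to show that

$$\mathbb E[\mathrm{OPT}_j]\le\frac{121}\varepsilon W_j. \tag{5}$$

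Fix $j$. Let $g_t(x)$ be the largest value of a request of $R_t$ that lies in block $j$ and has weight at most $x$. Define $V_T=0$ and

$$V_{t-1}(x)=\mathbb E\bigl[\max\{g_t(x+k_t),\,V_t(x+k_t)\}\bigr].$$

Thus $V_t(x)$ is the best expected value of one request of the block chosen online after period $t$, if the capacity in period $s>t$ is $x+k_{t+1}+\dots+k_s$.

Put $Y_t=V_t(K_t)$. By independence, $Y$ is a nonnegative supermartingale with respect to the increments, and $\mathbb E[(g_t(K_t)-Y_t)^+]=\mathbb E[Y_{t-1}]-\mathbb E[Y_t]$. Consequently,

$$\sum_{t=1}^T\mathbb E\bigl[(g_t(K_t)-Y_t)^+\bigr]=Y_0\le W_j. \tag{6}$$

A large request of block $j$ can occur in period $t$ only if $\Lambda^j\le K_t<\frac32\Lambda^{j+1}$. The scales of these capacities form a set $Z$ of $\nu\le\log_2(36/\varepsilon)$ integers. By Lemma 1, the large requests of the optimal solution have distinct scales. One of block $j$ and period $t$ has value at most $(g_t(K_t)-Y_t)^++Y_t$. Hence

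$$\mathrm{OPT}_j\le\sum_{t=1}^T(g_t(K_t)-Y_t)^++\sum_{z\in Z}\ \max_{t:\,z(t)=z}Y_t. \tag{7}$$

Every $\delta$-simulation gives a rule for block $j$ as follows. Accept nothing until the simulation halts after period $\tau$. Then follow the strategy that attains $V_\tau(\tilde K_\tau)$, using the true increments and requests. A request accepted in period $t$ has weight at most $\tilde K_\tau+K_t-K_\tau\le(1+\delta)K_t$, so this is allowed. The periods after $\tau$ are independent of the past. The expected value of the rule therefore equals the expected payoff of the simulation, which is thus at most $W_j$.

We can now apply Theorem 8 with $W=W_j$. The function $\varepsilon\log_2(36/\varepsilon)$ increases on $(0,1]$, so $\varepsilon\nu<6$. It follows that $(1-\delta/6)^\nu\ge1-\varepsilon\nu/18\ge2/3$. The last sum in (7) has expectation at most

$$\Bigl(\frac{12}\varepsilon+\frac{72}\varepsilon\cdot\frac32\Bigr)W_j=\frac{120}\varepsilon W_j .$$

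Together with (6), this proves (5). □

Theorems 2 and 9 and Observation 1 give $c_{\rm ind}(T,\varepsilon)=\Theta(\min\{T,1/\varepsilon\})$.

## 6 Removable items

By Sect. 3, knowing all distributions does not give a constant ratio without extra capacity. We now show that the right to cancel does.

In this section, $\varepsilon=0$, and an oblivious adversary fixes all increments and requests. The algorithm may remove accepted requests at no cost, and removed requests are lost. The weight it holds at the end of period $t$ must be at most $K_t$. Its value is that of the requests held after period $T$.

As in Han et al. (2015), we choose at random between two deterministic strategies. The second one uses the doubling test of Feigenbaum et al. (2005).

**Algorithm 4:** Algorithm for removable items.

1. With probability $3/11$, use the following strategy in every period $t$. Add all new small requests. While the weight held exceeds $K_t$, remove a request with the smallest efficiency $v_r/w_r$.
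2. Otherwise, process the new large requests of every period one at a time. For a request $r$, go through the held requests from the most recently accepted one backwards. Let $X_r$ be the shortest initial part of this list whose removal makes $r$ fit. If $v_r\ge2v(X_r)$, remove $X_r$ and accept $r$.

**Theorem 10** *Algorithm 4 is $11$-competitive for OKIC with removable items, unlimited weights and arbitrary unknown increments.*

*Proof* Let $\mathrm{ALG}_S$ and $\mathrm{ALG}_L$ be the values of the two strategies. It suffices to show that $\mathrm{OPT}_S\le3\,\mathrm{ALG}_S$ and $\mathrm{OPT}_L\le8\,\mathrm{ALG}_L$.

Fix $\theta>0$, and call a small request *good* if its efficiency is at least $\theta$. We claim that the first strategy ends with at least a third of the good weight of the optimal solution. This is clear if it never removes a good request. Otherwise, let $t$ be the last period in which it does. At the end of that period, it holds only good requests. Their weight exceeds $K_t/3$, since the last removed request had weight at most $\frac23K_t$. It keeps these and all later good requests. The optimal solution has weight at most $K_t$ in the first $t$ periods, so the claim follows. Integrating over $\theta$ gives $\mathrm{OPT}_S\le3\,\mathrm{ALG}_S$.

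Let $A$ be the total value ever accepted by the second strategy. It removes a value of at most $A/2$, so $\mathrm{ALG}_L\ge A/2$. Consider a large request $r$ of the optimal solution. If $r$ is accepted, it charges $v_r$ to itself. Otherwise, it charges $2v_h$ to every $h\in X_r$. In both cases, its charges add up to at least $v_r$.

Let $h$ be accepted in period $s$. Suppose that it is charged by three requests $r_1,r_2,r_3$, whose periods satisfy $s\le t_1<t_2<t_3$ by Lemma 1. Then $r_3\ne h$ and

$$K_{t_3}-w_{r_3}\ge w_{r_1}+w_{r_2}>K_s .$$

But $h$ and the held requests accepted before it have total weight at most $K_s$. So $h\notin X_{r_3}$, a contradiction. Each accepted request is therefore charged at most twice, and $\mathrm{OPT}_L\le4A\le8\,\mathrm{ALG}_L$. □

## 7 Conclusion and future research

For independent requests with known distributions, unlimited weights and final decisions, we determined the order of the best competitive ratio under known, independent and arbitrary supply. Without extra capacity, it is unbounded in each model. With extra capacity $\varepsilon$, it is of order $1/\varepsilon$ for independent increments and long horizons. Dependence between the increments, or ignorance of their law, costs a further factor of order $\ln(2/\varepsilon)$.

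Several questions remain. We do not know the leading constant for independent supply. Our lower bounds use request distributions that change over time, so a constant ratio without extra capacity may be possible if the pairs $(k_t,R_t)$ are independent and identically distributed. It would also be useful to attain the bound $O(1/\varepsilon)$ in polynomial time or from a few samples. Finally, the best randomized ratio for removable items under a growing capacity is open.
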